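\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{conjecture}{Conjecture}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\m}{{\mathfrak m}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\e}{\epsilon}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\Fl}{\mathrm{Fl}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title[Shift-Invariant Estimators Are Nearly Optimal]{Shift-Invariant Estimators Are Nearly Optimal on Lie Groups and Linear Groups}
\author{Claude}
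\date{Autonomous unpublished manuscript}

\begin{abstract}
We are given $n$ samples from an unknown translate of a known distribution on a group, and we wish to estimate the translation. If the group is amenable, the Hunt--Stein theorem says that nothing is lost, in the worst case, by using a shift-invariant estimator. We prove an approximate form of this theorem that needs no amenability and no hypothesis on the distribution. On every connected Lie group and every closed group of matrices, invariance costs at most $C/\sqrt n$ in quality. On every finitely generated linear group the cost is exponentially small in $n$. The constants depend only on the group, and both rates are sharp for bounded loss functions. For a general locally compact group we show that the largest possible cost is either $O(1/\sqrt n)$ or equal to $1$ for every $n$, and we give a finitely generated example of the second kind.
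\end{abstract}

\maketitle

\section{Introduction}

When a statistical problem has symmetries, it is customary to consider only the procedures that respect them. The best such procedure can usually be written down, whereas the best procedure overall usually cannot. One would therefore like to know how much the restriction can cost.

We study this question in the setting of Abrams, Ganzell, Landau, Landau, Pommersheim, and Zaslow \cite{abrams}. Let $G$ be a second countable locally compact group and let $\mu$ be a known Borel probability measure on $G$. We observe $\x=\theta\z=(\theta z_1,\ldots,\theta z_n)$, where $\theta\in G$ is unknown and the $z_i$ are independent samples from $\mu$. An \emph{estimator} is a Borel map $e:G^n\to G$. It is \emph{shift-invariant} if $e(g\x)=ge(\x)$ for all $g$ and $\x$. A \emph{score} is a Borel function $W:G\times G^n\to[0,1]$, and it determines the \emph{quality}
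$$Q(e)=\inf_\theta Q^\theta(e),\qquad Q^\theta(e)=\int W\big(\theta^{-1}e(\theta\z),\z\big)\,d\mu^n(\z).$$
If $W(a,\z)$ is the indicator of $\mathrm{dist}(a,1)<\delta$ for a left-invariant metric, this is the threshold-based quality of \cite{abrams}. Up to normalization, every bounded invariant loss function is also of this form. As in \cite{kiefer}, the loss may depend on the data. Define the \emph{gap} by
$$\Delta_n(\mu)=\sup_W\Big(\sup_e Q(e)-\sup_s Q(s)\Big),\qquad \Delta_n(G)=\sup_\mu\Delta_n(\mu),$$
where $e$ ranges over all estimators and $s$ over the shift-invariant ones.

The Hunt--Stein theorem says that the gap vanishes when $G$ is amenable; see \cite{bondar,george,kiefer}. A direct proof for compact groups is given in \cite{abrams}, and optimal threshold estimators on $\R$ are constructed in \cite{abrams,gupta}. Without amenability the theorem fails. Stein found counterexamples for the general linear group \cite{george,james}, and \cite{abrams} contains an example of Schulman's on the trivalent tree, in which one sample gives a gap of $1/3$. The authors of \cite{abrams} ask how far their hypothesis on the group can be relaxed. For non-amenable groups, the positive results we know of concern one regular model at a time. They include the local asymptotic minimax theory \cite{lecam} and Linnik's theorem that Hotelling's test is approximately minimax \cite{linnik}. These results say nothing about $\Delta_n(G)$. There the distribution may depend on $n$, may be singular, and may be spread over so many scales that $n$ samples come nowhere near determining $\theta$.

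Our main result is that the gap is nevertheless small, uniformly in $\mu$, for the groups that arise in practice. If $G$ is a connected Lie group or a closed group of real or complex matrices, then
$$\Delta_n(G)\le C/\sqrt n$$
(Theorem \ref{Thm:Lie}). The same bound holds for the affine-invariant estimation problems of multivariate analysis. If $G$ is a finitely generated linear group over any field, with the discrete topology, then
$$\Delta_n(G)\le C\exp(-cn)$$
(Theorem \ref{Thm:Discrete}). In particular this holds for every distribution on Schulman's tree. The constants depend only on $G$. They come from a compactness argument, and we do not estimate them.

In Section \ref{Sec:General} we bound the gap above and below in terms of the spectral radius of a random walk on $G$. This is the Markov chain that Eaton \cite{eaton} introduced to study admissibility. The bounds give a dichotomy valid for all groups: either $\Delta_n(G)=O(1/\sqrt n)$, or $\Delta_n(G)=1$ for every $n$ (Theorem \ref{Thm:Dichotomy}).

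For matrix groups, the steps of this walk nearly preserve the measure of every set of bounded algebraic complexity (Section \ref{Sec:VC}). The heart of the paper is the proof that any set of matrices with this property is close to amenable, whatever the measure may be (Sections \ref{Sec:Flags}--\ref{Sec:Discrete}). One can view this as a Margulis lemma in which a probability measure takes the place of the base point. It is related to the uniform Tits alternative of Breuillard and Gelander \cite{breuillard}, and we borrow from that subject the idea of conjugating a set of matrices until its norm is comparable to its joint spectral radius. The use of Vapnik--Chervonenkis theory together with invariant measures on definable sets is familiar in model theory \cite{hrushovski}.

Finally, Section \ref{Sec:Examples} gives examples in which non-invariant estimators do better. They show that the rate $1/\sqrt n$ is exact for every connected non-amenable Lie group, that the decay is no faster than exponential for every non-amenable finitely generated linear group, and that $\Delta_n(G)=1$ for all $n$ when $G$ is the wreath product $(\Z*\Z)\wr\Z$.

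\section{General groups: bounds on the gap}
\label{Sec:General}

Let $\lambda$ be the left regular representation on the real space $L^2(G)$, taken with respect to left Haar measure. For a probability measure $\kappa$ put $\lambda(\kappa)=\int\lambda(g)\,d\kappa(g)$. We write $\TV(\alpha,\beta)=\sup_A|\alpha(A)-\beta(A)|$. Unless we say otherwise, $\z$ has law $\mu^n$. Note that $Q(s)=\E\,W(s(\z),\z)$ when $s$ is shift-invariant.

Let $X_0=\{\y\in G^n:y_1=1\}$ and $\y(\x)=x_1^{-1}\x\in X_0$. Fix a Borel version $(p_\y)_{\y\in X_0}$ of the conditional law of $z_1$ given $\y(\z)=\y$.

\begin{dfn}\label{Def:Walk}
Let $\z$ and $\z'$ each have law $\mu^n$, with $\y(\z)=\y(\z')$, and let them be conditionally independent given this common value. Put $T=z_1(z_1')^{-1}$, so that $\z=T\z'$. Let $\kappa_n$ be the law of $T$, and define
$$\rho_n=\rho_n(\mu)=\|\lambda(\kappa_n)\|,\qquad \chi_n=\rho_n^{-1}-1.$$
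\end{dfn}

Conditioning on $\y$ gives $\lambda(\kappa_n)=\E\,\lambda(p_\y)\lambda(p_\y)^*$. Thus $\lambda(\kappa_n)$ is a positive operator, and $0<\rho_n\le1$.

\begin{lem}\label{Lem:Variance}
We have
$$\chi_n=\inf_u\frac{\E\|u(\z)-\E u(\z)\|^2}{\|\E u(\z)\|^2},$$
where $u$ ranges over the bounded Borel maps $G^n\to L^2(G)$ with $u(g\x)=\lambda(g)u(\x)$ and $\E u\neq0$. Consequently $\chi_n\le\chi_m/\lfloor n/m\rfloor$ for $n\ge m$.
\end{lem}

\begin{proof}
The first assertion says that $\rho_n=\sup_u\|\E u\|^2/\E\|u\|^2$. Let $f$ be a unit vector. Since $u(\z)=\lambda(z_1)u(\y)$,
$$\langle\E u,f\rangle^2=\big(\E\langle u(\y),\lambda(p_\y)^*f\rangle\big)^2\le\E\|u\|^2\,\langle\lambda(\kappa_n)f,f\rangle\le\rho_n\,\E\|u\|^2.$$
Conversely, the map $u(\x)=\lambda(x_1)\lambda(p_{\y(\x)})^*f$ satisfies $\E\|u\|^2=\langle\E u,f\rangle=\langle\lambda(\kappa_n)f,f\rangle$, and the last quantity can be made arbitrarily close to $\rho_n$.

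For the second assertion, average a map $u$ on $G^m$ over $\lfloor n/m\rfloor$ disjoint blocks of samples. The mean is unchanged and the variance is divided by $\lfloor n/m\rfloor$.
\end{proof}

The next lemma makes an estimator invariant by running it from a randomly chosen origin. This construction is known in machine learning as probabilistic symmetrization \cite{kim}. What matters here is that it costs little if the origin is nearly independent of the data.

\begin{lem}\label{Lem:Origin}
Let $(\pi_\x)_{\x\in G^n}$ be a Borel family of probability measures on $G$ with $\pi_{g\x}=g\pi_\x$, and let $\pi$ be a probability measure on $G$. Then $\Delta_n(\mu)\le\E\,\TV(\pi_\z,\pi)$.
\end{lem}

\begin{proof}
Choose a Borel map $\tau:X_0\times[0,1]\to G$ such that $\tau(\y,\omega)$ has law $\pi_\y$ when $\omega$ is uniform. Given an estimator $e$, put
$$s_\omega(\x)=t\,e(t^{-1}\x),\qquad\text{where } t=x_1\tau(\y(\x),\omega).$$
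Each $s_\omega$ is shift-invariant, and
$$\int_0^1Q(s_\omega)\,d\omega=\E\int W\big(te(t^{-1}\z),\z\big)\,d\pi_\z(t)\ge\int Q^{t^{-1}}(e)\,d\pi(t)-\E\,\TV(\pi_\z,\pi).$$
The last integral is at least $Q(e)$.
\end{proof}

\begin{thm}\label{Thm:Bounds}
For every $G$, $\mu$, and $n$,
$$1-3\sqrt{\rho_n}\le\Delta_n(\mu)\le\sqrt{\chi_n}.$$
\end{thm}

\begin{proof}
Take $u$ as in Lemma \ref{Lem:Variance}. Let $\pi_\x$ and $\pi$ have densities proportional to $u(\x)^2$ and $(\E u)^2$; if $u(\x)=0$, let $\pi_\x$ be the point mass at $x_1$. For unit vectors $v$ and $v'$,
\begin{equation}\label{Eqn:Hellinger}
\tfrac12\|v^2-v'^2\|_1\le\tfrac12\|v-v'\|\,\|v+v'\|=\sqrt{1-\langle v,v'\rangle^2},
\end{equation}
which is the distance from $v'$ to the line through $v$. Hence $\TV(\pi_\x,\pi)\le\|u(\x)-\E u\|/\|\E u\|$, and this is also true when $u(\x)=0$. The upper bound now follows from Lemmas \ref{Lem:Variance} and \ref{Lem:Origin}.

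The lower bound is a quantitative form of the strong inconsistency studied in \cite{sudderth}. Write $\rho=\rho_n$ and $\kappa=\kappa_n$. Fix an everywhere positive $f\in L^2(G)$, and set
$$h=\sum_{k\ge0}(2\rho)^{-k}\lambda(\kappa)^kf,\qquad w(g)=\langle\lambda(g)h,f\rangle.$$
The function $w$ is positive and continuous. Since $\lambda(\kappa)h\le2\rho h$, we have $\E\,w(\theta T)\le2\rho\,w(\theta)$ for every $\theta$. Let $W(a,\z)$ be $1$ if
$$\Pr\{w(a^{-1}T)\ge w(a^{-1})\mid\z\}\le\sqrt\rho,$$
and $0$ otherwise. Two applications of Markov's inequality show that the constant estimator $e\equiv1$ has $Q^\theta(e)\ge1-2\sqrt\rho$ for every $\theta$.

Now let $s$ be shift-invariant. The variables $\zeta=w(s(\z)^{-1})$ and $\zeta'=w(s(\z')^{-1})$ are independent and identically distributed given $\y$. As $s(\z)^{-1}T=s(\z')^{-1}$, the estimator $s$ scores exactly when $\Pr\{\zeta'\ge\zeta\mid\z\}\le\sqrt\rho$. This event has probability at most $\sqrt\rho$.
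\end{proof}

\begin{thm}\label{Thm:Dichotomy}
If $\Delta_m(G)<1$ for some $m$, then for all $n\ge m$,
$$\Delta_n(G)\le\frac{3}{(1-\Delta_m(G))\sqrt{\lfloor n/m\rfloor}}.$$
Thus either $\Delta_n(G)=O(1/\sqrt n)$, or $\Delta_n(G)=1$ for every $n$.
\end{thm}

\begin{proof}
The lower bound in Theorem \ref{Thm:Bounds} gives $\chi_m\le9/(1-\Delta_m(G))^2$ for every $\mu$. Apply Lemma \ref{Lem:Variance} and then the upper bound.
\end{proof}

If $G$ is amenable, then $\|\lambda(\kappa)\|=1$ for every probability measure $\kappa$ \cite[Appendix G]{bekka}, and Theorem \ref{Thm:Bounds} recovers the Hunt--Stein theorem. For other groups our task is to find one sample size $m$ for which $\rho_m(\mu)$ is bounded below independently of $\mu$.

\section{The linear case: almost invariant distributions}
\label{Sec:VC}

In this section and the next, $\F$ is either $\C$ or an algebraically closed field with a non-archimedean absolute value that takes every value in $[0,\infty)$. Any non-archimedean valued field embeds isometrically in a field of the second kind. A distribution on $\GL_d(\F)$ means a Borel probability measure if $\F=\C$, and a countably supported one otherwise.

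\begin{dfn}
Let ${\mathcal C}_M$ be the class of Boolean combinations of at most $M$ sets of the form $\{z\in\GL_d(\F):|P(z)|\le|P'(z)|\}$, where $P$ and $P'$ are polynomials of degree at most $M$ in the entries of $z$. Define
$$D_M(\mu,\mu')=\sup_{A\in{\mathcal C}_M}|\mu(A)-\mu'(A)|,\qquad U_M(\mu)=\{g:D_M(g\mu,\mu)\le1/M\}.$$
\end{dfn}

The class ${\mathcal C}_M$ is invariant under left translation, and it has finite VC dimension. Over $\C$ this holds because the functions $|P|^2-|P'|^2$ lie in a finite-dimensional real vector space. In the other case it holds because algebraically closed valued fields are NIP, which means that every uniformly definable family of sets has finite VC dimension \cite[Appendix A]{simon}. Let $\hat\mu_\z$ be the empirical distribution of $\z$. The Vapnik--Chervonenkis inequality \cite{vc} gives constants $C_0,c_0>0$, depending only on $\F$, $d$, and $M$, such that
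\begin{equation}\label{Eqn:VC}
\Pr\{D_M(\hat\mu_\z,\mu)>1/(2M)\}\le C_0\exp(-c_0n)
\end{equation}
for all $\mu$ and $n$. (Over $\C$ the class has a Borel parametrization, so this event and the set $U_M(\mu)$ are universally measurable.)

\begin{lem}\label{Lem:VC}
Let $q:G\to\GL_d(\F)$ be a continuous homomorphism, where $G$ is countable if $\F\ne\C$. For every distribution $\mu$ on $G$, the element $T$ of Definition \ref{Def:Walk} satisfies
$$\Pr\{q(T)\in U_M(q\mu)\}\ge1-2C_0\exp(-c_0n).$$
\end{lem}

\begin{proof}
We suppress $q$ from the notation. Since $\z=T\z'$, we have $\hat\mu_\z=T\hat\mu_{\z'}$. By invariance of $D_M$,
$$D_M(T\mu,\mu)\le D_M(\mu,\hat\mu_{\z'})+D_M(\hat\mu_\z,\mu).$$
Both $\z$ and $\z'$ have law $\mu^n$, so (\ref{Eqn:VC}) applies to both terms.
\end{proof}

\section{The linear case: invariant measures on flags}
\label{Sec:Flags}

We need to understand $U_M(\mu)$ for large $M$, with no control over $\mu$. In an ultraproduct, almost invariance becomes exact invariance. The matrices may then have entries of incomparable infinite sizes, and we will deal with these sizes one at a time.

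\subsection{Scales}

Fix a non-principal ultrafilter on the natural numbers. Let $K$ be the ultrapower of $\F$, whose absolute value takes values in the ultrapower ${}^*\R$. A set is \emph{internal} if it is an ultraproduct of sets. We use \L o\'s's theorem and countable saturation freely. The letter $N$ denotes an ordinary positive integer. Matrices carry the operator norm coming from the maximum norm on vectors, and $\|V\|=\sup_{g\in V}\|g\|$.

A \emph{scale} is an element $R\in{}^*\R$ that is either $2$ or positive and infinite. Put
$$\OO_R=\{x\in K:|x|\le R^N\text{ for some }N\},\quad\m_R=\{x\in K:|x|\le R^{-N}\text{ for all }N\}.$$
Then $\OO_R$ is a valuation ring of $K$ with maximal ideal $\m_R$. Its residue field $k_R$ is algebraically closed, because $K$ is. (These fields were introduced by Robinson \cite{robinson}.) We denote reduction by a bar. For $\bar x\neq0$, let $\log_2|\bar x|_R$ be the standard part of $\log|x|/\log R$. This defines a real absolute value on $k_R$. By saturation, any internal set $V\subset\GL_d(\OO_R)$ satisfies $\|V\|,\|V^{-1}\|\le R^N$ for some $N$.

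\subsection{Flags}

Call a subset of $K^l$ or $\GL_d(K)$ \emph{measurable} if it lies in the $\sigma$-algebra generated by the sets $\{|P|\le|P'|\}$, where $P$ and $P'$ are ordinary polynomials over $K$. For instance $\m_R$ is measurable. A map that is rational on each piece of a finite measurable partition is measurable.

Gaussian elimination with partial pivoting writes each $z\in\GL_d(K)$ as $\hat zb$, where $b$ is upper triangular and $\hat z$ has determinant $\pm1$ and entries of absolute value at most $1$. The map $z\mapsto\hat z$ is piecewise rational. Let $\Fl(k_R^d)$ be the set of complete flags in $k_R^d$, and let $\xi_R(z)$ be the flag spanned by the successive columns of the reduction of $\hat z$. Any other factorization $z=z'b'$, with $z'\in\GL_d(\OO_R)$ and $b'$ upper triangular, gives the same flag. Call a set of flags measurable if its preimage under $\xi_R$ is measurable. We record four facts.

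\begin{enumerate}
\item[(F1)] For $g\in\GL_d(\OO_R)$ we have $\xi_R(gz)=\bar g\,\xi_R(z)$. Hence $\GL_d(k_R)$ acts measurably on flags.

\item[(F2)] If $R'\le R^N$ is another scale, then $\OO_{R'}\subset\OO_R$ and $\m_R\subset\m_{R'}$. Now $\xi_R(z_1)=\xi_R(z_2)$ means that the entries of $\hat z_1^{-1}\hat z_2$ below the diagonal lie in $\m_R$. So $\xi_{R'}$ factors through $\xi_R$, giving a measurable $\GL_d(\OO_{R'})$-equivariant map $\Fl(k_R^d)\to\Fl(k_{R'}^d)$.

\item[(F3)] Let $E=k_R^{d_1}\times0$. A flag in $k_R^d$ induces flags in $E$ and in $k_R^d/E$, and these depend on it measurably. Indeed, Gaussian elimination computes bases for them by a bounded number of field operations and tests for zero. Running the same algorithm on $\hat z$, with each test for zero replaced by a test for membership in $\m_R$, gives piecewise rational lifts of these bases.

\item[(F4)] Let $v$ span the line of a variable flag, and let $\ell,\ell'$ be linear forms on $k_R^d$. The set $\{\ell(v)=0\}$ is measurable, and so is the function $|\ell'(v)/\ell(v)|_R$ on its complement. To see this, take $v$ to be the reduction of the first column of $\hat z$.
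\end{enumerate}

\begin{lem}\label{Lem:Limit}
For each $j$ let $\mu_j$ be a distribution on $\GL_d(\F)$, and let $V_j\subset U_j(\mu_j)$ be a nonempty set with $\|V_j\|$ and $\|V_j^{-1}\|$ finite. Let $V$ be the ultraproduct of the $V_j$. For some scale $R$, we have $V\subset\GL_d(\OO_R)$, and $\bar V$ preserves a probability measure on $\Fl(k_R^d)$.
\end{lem}

\begin{proof}
A Boolean combination $A$ of sets $\{|P|\le|P'|\}$ in $\GL_d(K)$ is an ultraproduct of sets $A_j\in{\mathcal C}_M$, for one fixed $M$. Let $\nu(A)$ be the ultralimit of $\mu_j(A_j)$. This set function is finitely additive and $V$-invariant. By saturation, a decreasing sequence of such sets with empty intersection is eventually empty. So $\nu$ extends uniquely to a probability measure on the measurable sets, and the extension is $V$-invariant by uniqueness. Choose an infinite $R$ larger than $\|V\|$ and $\|V^{-1}\|$, and push $\nu$ forward by $\xi_R$.
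\end{proof}

\subsection{Two classical lemmas}

A linear group is \emph{strongly irreducible} if no subgroup of finite index preserves a proper nonzero subspace. The first lemma goes back to Furstenberg \cite{furstenberg} and the second to Rota and Strang \cite{rota}. We include the proofs because our fields are not the usual ones.

\begin{lem}\label{Lem:Furstenberg}
If a strongly irreducible subgroup of $\SL_d(k_R)$ preserves a probability measure on $\Fl(k_R^d)$, then every eigenvalue $\alpha$ of each of its elements has $|\alpha|_R=1$.
\end{lem}

\begin{proof}
Let $v$ span the line of a random flag. Suppose some proper subspace contains $v$ with positive probability, and consider such subspaces of least dimension. Two distinct ones meet in a null set. So the largest probability among them is attained by a nonempty finite collection, which the group permutes. This contradicts strong irreducibility.

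Now let $\alpha,\alpha'$ be eigenvalues of an element $g$, and choose nonzero linear forms with $\ell\circ g=\alpha\ell$ and $\ell'\circ g=\alpha'\ell'$. The random variable $\log|\ell'(v)/\ell(v)|_R$ is almost surely finite, and its law is invariant under translation by $\log|\alpha'/\alpha|_R$. Hence $|\alpha|_R=|\alpha'|_R$. The common value is $1$ because $\det g=1$.
\end{proof}

\begin{lem}\label{Lem:Rota}
Let $V\subset\SL_d(\F)$ be nonempty and bounded, and let
$$r=\inf_k\|V^k\|^{1/k}=\lim_k\|V^k\|^{1/k}\ge1.$$
There is $h\in\GL_d(\F)$ with $\|h\|=1$ and $\|h^{-1}Vh\|\le4dr$.
\end{lem}

\begin{proof}
Choose $\tau\in\F$ with $|\tau|=2r$, and let $\Omega$ be the set of columns of all matrices in $\bigcup_{k\ge0}\tau^{-k}V^k$. This set is bounded, spans $\F^d$, and satisfies $V\Omega\subset\tau\Omega$. Among matrices with columns in $\Omega$, choose $h$ with $|\det h|$ at least half the supremum. By Cramer's rule, the vectors in $h^{-1}\Omega$ have entries of absolute value at most $2$. So the matrices in $h^{-1}Vh$ have entries of absolute value at most $4r$. Finally, rescale $h$.
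\end{proof}

We will also use Burnside's theorem that an irreducible matrix group over an algebraically closed field spans the whole matrix algebra. If $(g_i)$ is a basis chosen from the group and $(g_i^\vee)$ is the dual basis for the trace form, then $g=\sum_i\mathrm{tr}(gg_i)g_i^\vee$. So such a group is bounded if its traces are bounded, and finite if it has finitely many traces.

\subsection{The induction}

\begin{thm}\label{Thm:Structure}
Let $R$ be a scale and let $V\subset\GL_d(\OO_R)$ be a nonempty internal set such that $\bar V$ preserves a probability measure on $\Fl(k_R^d)$. Let $\Gamma$ be the group generated by $V$ in the ordinary sense.
\begin{enumerate}
\item[(a)] The group $\Gamma$ has a subgroup $\Lambda$ of finite index such that every eigenvalue of every element of $[\Lambda,\Lambda]$ has absolute value infinitely close to $1$.
\item[(b)] If $\F=\C$, there are a nonempty internal set $F\subset\GL_d(\OO_R)$, a finite set $\Sigma\subset\GL_d(K)$, and a compact set $L\subset\GL_d(\C)$ with ultrapower ${}^*L$, such that
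$$VF\subset\Sigma\,F\;{}^*L.$$
\end{enumerate}
\end{thm}

\begin{proof}
We use induction on $d$, for all scales at once. The hypothesis and the conclusions are unaffected by conjugation in $\GL_d(\OO_R)$.

\smallskip
{\bf Case 1:} $\bar\Gamma$ is not strongly irreducible. (This cannot happen when $d=1$.) After conjugating, we may assume that the stabilizer $\bar\Gamma_0$ of $E=k_R^{d_1}\times0$ has finite index in $\bar\Gamma$, where $d=d_1+d_2$ with $d_1,d_2>0$. Write matrices in the corresponding blocks $g_{11},g_{12},g_{21},g_{22}$.

Choose $\gamma_1=1,\gamma_2,\ldots,\gamma_l\in\Gamma$ whose reductions represent the left cosets of $\bar\Gamma_0$. For each $g\in V$ and each $j$, there is exactly one $i$ for which the lower left block of $\gamma_i^{-1}g\gamma_j$ has entries in $\m_R$. Let $V_0$ be the set of all these elements $\gamma_i^{-1}g\gamma_j$. The index $i$ is the one that minimizes the norm of the lower left block, so $V_0$ is internal. Moreover $V\subset\bigcup_i\gamma_iV_0$, and $\bar V_0$ generates $\bar\Gamma_0$ by Schreier's lemma.

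For $i=1,2$ let $V_i=\{g_{ii}:g\in V_0\}\subset\GL_{d_i}(\OO_R)$. These internal sets satisfy the hypothesis by (F3), so induction provides $\Lambda_i,F_i,\Sigma_i,L_i$.

Let $\Lambda$ consist of those $g\in\Gamma$ such that $\bar g\in\bar\Gamma_0$ and $\bar g_{ii}\in\bar\Lambda_i$ for $i=1,2$. This is a subgroup of finite index. The eigenvalues of a matrix over $\OO_R$ lie in $\OO_R$ and reduce to the eigenvalues of its reduction. So each eigenvalue of an element of $[\Lambda,\Lambda]$ is congruent modulo $\m_R$ to an eigenvalue of an element of some $[\Lambda_i,\Lambda_i]$. Elements of $\m_R$ are infinitesimal, so (a) follows.

For (b), put $F=\diag(R^NF_1,F_2)$. For $g\in V_0$ and $f_i\in F_i$,
$$g\begin{pmatrix}R^Nf_1&0\\0&f_2\end{pmatrix}=\begin{pmatrix}R^Ng_{11}f_1&0\\0&g_{22}f_2\end{pmatrix}\begin{pmatrix}1&B\\B'&1\end{pmatrix},$$
where
$$B=R^{-N}(g_{11}f_1)^{-1}g_{12}f_2,\qquad B'=R^N(g_{22}f_2)^{-1}g_{21}f_1.$$
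We can choose $N$ so that $\|B\|\le1/2$ for all $g,f_1,f_2$. The entries of $B'$ lie in $\m_R$, because those of $g_{21}$ do. With $L_0=\{g\in\GL_d(\C):\|g-1\|\le1/2\}$ we obtain
$$V_0F\subset\diag(\Sigma_1,\Sigma_2)\,F\;{}^*\big(\diag(L_1,L_2)L_0\big).$$
Since $V\subset\bigcup_i\gamma_iV_0$, this proves (b).

\smallskip
{\bf Case 2:} $\bar\Gamma$ is strongly irreducible. Let
$$V'=\{t^{-1}g:g\in V,\ t^d=\det g\}\subset\SL_d(\OO_R).$$
This set is internal, and its reduction acts on subspaces in the same way as $\bar V$. Apply Lemma \ref{Lem:Rota} to $V'$ in the ultrapower, obtaining $r\in{}^*\R$ and $h\in\GL_d(K)$. We have $r\le\|V'\|\le R^N$ for some $N$, so $h^{-1}V'h$ has entries in $\OO_R$. Reducing the identity $gh=h(h^{-1}gh)$ shows that the image of the nonzero matrix $\bar h$ is $\bar\Gamma$-invariant. Hence $\bar h$ is invertible, that is, $h\in\GL_d(\OO_R)$. After conjugating by $h$ we may assume that $\|V'\|\le4dr$.

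Set $R'=2$ if $r$ is finite, and $R'=r$ otherwise. Then $V'\subset\SL_d(\OO_{R'})$. Let $\Gamma'$ be the group generated by $V'$ and let $\widetilde\Gamma$ be its image in $\SL_d(k_{R'})$. By (F2), $\widetilde\Gamma$ preserves a probability measure on $\Fl(k_{R'}^d)$.

\smallskip
{\bf Claim.} Conclusions (a) and (b) hold for $V'$ at the scale $R'$.

\smallskip
If $\widetilde\Gamma$ is not strongly irreducible, this follows from Case 1. Otherwise all eigenvalues of elements of $\widetilde\Gamma$ have absolute value $1$, by Lemma \ref{Lem:Furstenberg}. If $R'=2$, this gives (a), and (b) holds with $F=\Sigma=\{1\}$. Suppose instead that $R'=r$ is infinite. The traces of $\widetilde\Gamma$ are bounded, so $\widetilde\Gamma$ is bounded by Burnside's theorem. This means that there is a single $N$ with $\|g\|\le r^N$ for all $g\in\Gamma'$. But then the definition of $r$ gives
$$r^{N+1}\le\|(V')^{N+1}\|\le r^N,$$
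which is impossible. This proves the claim.

\smallskip
It remains to restore the scalars. The groups $\Gamma$ and $\Gamma'$ have the same image in $\mathrm{PGL}_d(K)$, and scalars do not affect commutators, so (a) holds for $V$. For (b), let $F',\Sigma',L'$ be given by the claim. Choose $N$ so that $V\subset JV'$, where $J=\{t\in K:R^{-N}\le|t|\le R^N\}$, and put $F=JF'$. Since $J\cdot J=R^NJ\cup R^{-N}J$,
$$VF\subset J\cdot J\,V'F'\subset(R^N\Sigma'\cup R^{-N}\Sigma')\,F\;{}^*L'.$$
This completes the induction.
\end{proof}

\section{The Lie case}
\label{Sec:Lie}

We first translate part (b) of Theorem \ref{Thm:Structure} into a statement about ordinary matrices. Write $\vol$ for Haar measure on the unimodular group $\GL_d(\C)$.

\begin{thm}\label{Thm:Margulis}
For every $d$ there is an $M$ with the following property. If $\mu$ is any distribution on $\GL_d(\C)$ and $V\subset U_M(\mu)$ is compact, then there is a nonempty, open, relatively compact set $A$ with $\vol(VA)\le M\,\vol(A)$.
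\end{thm}

\begin{proof}
Otherwise there is a counterexample $(\mu_j,V_j)$ with $M=j$ for each $j$. Apply Lemma \ref{Lem:Limit} and Theorem \ref{Thm:Structure}(b). We obtain a compact set $L$ and an integer $k$ such that, for infinitely many $j$,
$$V_jF_j\subset\Sigma_jF_jL$$
with $|\Sigma_j|\le k$ and with $F_j$ nonempty and relatively compact. Fix a relatively compact open neighborhood $O$ of the identity. Then $LO$ is covered by some number $k'$ of right translates of $O$. So $A_j=F_jO$ satisfies $\vol(V_jA_j)\le kk'\,\vol(A_j)$, which is a contradiction once $j\ge kk'$.
\end{proof}

\begin{thm}\label{Thm:Lie}
Let $G$ be a closed subgroup of a Lie group $H$ with finitely many components. There is a constant $C$, depending only on $H$, such that $\Delta_n(G)\le C/\sqrt n$ for all $n$.
\end{thm}

\begin{proof}
Let ${\mathfrak s}$ be the Lie algebra of $H$ modulo its radical. The adjoint action on ${\mathfrak s}$ gives a homomorphism $q:H\to\GL_d(\C)$. (If ${\mathfrak s}=0$, let $q$ be trivial.) Its image is open in $\mathrm{Aut}({\mathfrak s})$ and hence closed. Its kernel is virtually solvable and hence amenable.

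Let $M$ be given by Theorem \ref{Thm:Margulis}. Choose $m$ so that the probability in Lemma \ref{Lem:VC} is at least $3/4$ for $m$ samples. Given any $\mu$ on $G$, there is then a compact $V\subset U_M(q\mu)$ with $(q\kappa_m)(V)\ge1/2$. For the set $A$ of Theorem \ref{Thm:Margulis},
$$\tfrac12\vol(A)\le\langle\lambda(q\kappa_m)1_A,1_{VA}\rangle\le\|\lambda(q\kappa_m)\|\,\sqrt M\,\vol(A).$$

We now use two standard facts \cite[Appendices F and G]{bekka}. The regular representation of a group restricts on a closed subgroup to a multiple of that subgroup's regular representation. Also, the regular representation of a quotient by a closed amenable normal subgroup is weakly contained in the regular representation of the group. Together they give
$$\rho_m(\mu)=\|\lambda_H(\kappa_m)\|\ge\|\lambda_{\GL_d(\C)}(q\kappa_m)\|\ge\frac1{2\sqrt M}.$$
Neither $m$ nor $M$ depends on $\mu$. By Lemma \ref{Lem:Variance} and Theorem \ref{Thm:Bounds}, $\Delta_n(G)^2\le2\sqrt M/\lfloor n/m\rfloor$ for $n\ge m$. For $n<m$ we use $\Delta_n(G)\le1$.
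\end{proof}

The samples need not lie in the group itself. Here is the case that occurs in multivariate analysis.

\begin{example}
Let $\mu$ be a distribution on $\R^p$ that gives no mass to hyperplanes, and suppose we have $n$ samples from an unknown invertible affine image of $\mu$. Consider any affine-invariant decision problem with loss in $[0,1]$, such as the estimation of location or scatter. For every procedure there is an affine-equivariant one whose worst-case risk is larger by at most $C/\sqrt n$, where $C$ depends only on $p$.
\end{example}

\begin{proof}
The affine group $G$ is closed in $\GL_{p+1}(\C)$. We take $n\ge p+1$. A block of $p+1$ samples is almost surely the image of the vertices of the standard simplex under a unique element of $G$. In this way the data yield, equivariantly, $\lfloor n/(p+1)\rfloor$ samples from a translate of a fixed distribution on $G$. Build $\pi_\x$ from these samples as in the proofs of Theorems \ref{Thm:Bounds} and \ref{Thm:Lie}, so that $\E\,\TV(\pi_\z,\pi)\le C/\sqrt n$. The proof of Lemma \ref{Lem:Origin} now applies, with the first of these group elements in place of $x_1$. That proof uses only that $G$ acts on the data and on the values of $e$.
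\end{proof}

\section{The discrete case}
\label{Sec:Discrete}

For discrete groups we can do better, because the walk of Definition \ref{Def:Walk} takes nearly all its steps in one amenable subgroup. We use several absolute values at once, in the manner of Tits \cite{tits} and of Alperin and Shalen \cite{alperin}.

Let $G$ be a finitely generated group of matrices over a field. The entries of the generators generate a finite extension of a field $k_0={\mathbb Q}(t_1,\ldots,t_l)$ or $k_0=(\Z/p\Z)(t_1,\ldots,t_l)$. Restricting scalars, we may assume that $G\subset\GL_d(A)$, where $A=A_0[1/f]$ and $A_0$ is the ring of polynomials in the $t_i$ over $\Z$ or $\Z/p\Z$. Let $S$ consist of the following absolute values on $k_0$:
\begin{itemize}
\item $2^{-\mathrm{ord}_\varpi}$ for each prime factor $\varpi$ of $f$ in $A_0$;
\item $2^{\deg}$, where $\deg$ is total degree;
\item in characteristic zero, the absolute value given by one embedding of $k_0$ in $\C$.
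\end{itemize}
If $a\in A$ has $|a|_v<2$ for each non-archimedean $v\in S$, then $a$ is a constant polynomial in $A_0$. So only finitely many such $a$ also obey a given archimedean bound.

For each $v\in S$, embed $k_0$ isometrically in a field $\F_v$ of the kind considered in Section \ref{Sec:VC}. For a distribution $\mu$ on $G$, let $U_M^S(\mu)$ be the set of $g\in G$ that lie in $U_M(\mu)$ for every one of these embeddings.

\begin{lem}\label{Lem:Amenable}
There is an $M$ such that, for every distribution $\mu$ on $G$, the set $U_M^S(\mu)$ generates an amenable group.
\end{lem}

\begin{proof}
Otherwise there are distributions $\mu_j$ and finite sets $V_j\subset U_j^S(\mu_j)$ that generate non-amenable groups. Let $\Gamma$ be the group generated by the ultraproduct of the $V_j$. Apply Lemma \ref{Lem:Limit} and Theorem \ref{Thm:Structure}(a) for each $v\in S$, and let $\Lambda$ be the intersection of the resulting subgroups of finite index.

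Let $a$ be a coefficient of the characteristic polynomial of an element of $[\Lambda,\Lambda]$. Then $a$ lies in the ultrapower of $A$. It has $|a|_v<2$ for non-archimedean $v$, and $|a|_v\le2^d+1$ for archimedean $v$. By the observation above, there are only finitely many possibilities for $a$. Thus only finitely many eigenvalues occur in $[\Lambda,\Lambda]$.

Now work over the ultrapower $K$ of any one $\F_v$. By Burnside's theorem, $[\Lambda,\Lambda]$ acts through a finite group on each of its composition factors in $K^d$. So it is virtually unipotent. Let $\mathbf H$ be the identity component of the Zariski closure of $\Lambda$. The group $[\mathbf H,\mathbf H]$ is connected and lies in the Zariski closure of $[\Lambda,\Lambda]$, so it is unipotent. Hence $\mathbf H$ is solvable, and it fixes a flag by the Lie--Kolchin theorem. It follows that $\Gamma$ preserves a nonempty finite set of flags.

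By \L o\'s's theorem, some $V_j$ also preserves a nonempty finite set of flags. Then $V_j$ generates a virtually solvable group, contrary to its choice.
\end{proof}

\begin{thm}\label{Thm:Discrete}
Let $G$ be a finitely generated linear group with the discrete topology. There are constants $C,c>0$ such that $\Delta_n(G)\le C\exp(-cn)$ for all $n$.
\end{thm}

\begin{proof}
Take $M$ from Lemma \ref{Lem:Amenable}. Given $\mu$, let $H$ be the amenable group generated by $U_M^S(\mu)$. Applying Lemma \ref{Lem:VC} for each $v\in S$ gives $\kappa_n(H)\ge1-C_1\exp(-c_1n)$, with constants independent of $\mu$. Because $H$ is amenable,
$$\rho_n\ge\|\lambda(\kappa_n|_H)\|=\kappa_n(H).$$
The result follows from Theorem \ref{Thm:Bounds}.
\end{proof}

The constants here depend on the ring $A$, and we expect that this is unnecessary.

\begin{conjecture}
For subgroups of $\GL_d$ over any field, the constants in Theorem \ref{Thm:Discrete} can be chosen to depend only on $d$.
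\end{conjecture}

\section{Non-shift-invariant examples}
\label{Sec:Examples}

\subsection{Products of trees}

Our first example elaborates on Schulman's \cite{abrams}. We use the threshold-based quality for the discrete metric with $\delta<1$, so an estimate succeeds only if it equals $\theta$.

\begin{example}\label{Ex:Trees}
Let $G$ be a countable group containing $(\Z*\Z)^k$, and let $m\ge3$. There is a distribution on $G$ for which some $n$-sample estimator has quality at least $(1-m^{-n})^k$, while every shift-invariant one has quality at most $(1-(m-1)m^{-n})^k$.
\end{example}

\begin{proof}
First let $G=\Z*\Z$, and let $\mu$ be uniform on a set $Z$ of $m$ elements that freely generate a subgroup. The elements $z^{-1}z'$ with $z\ne z'$ in $Z$ are distinct, so the data determine $\theta$ unless all the samples agree. Form the bipartite graph that joins each parameter $\theta$ to the possible samples $\theta z$. It is a forest, and we root each component at a parameter. When all samples equal $x$, guess the parent of $x$. Each $\theta$ is the parent of at least $m-1$ of its neighbors, so this estimator fails with probability at most $m^{-n}$.

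On the other hand, a shift-invariant estimator takes the value $1$ at only one point of each orbit in $G^n$. Exactly $m^n-m+1$ orbits meet $Z^n$, which gives the stated bound.

For $H=(\Z*\Z)^k$, use the product distribution and estimate each coordinate separately. The number of orbits that meet the support is now $(m^n-m+1)^k$. This count is unchanged in a larger group $G$. An estimator $e$ on $H$ extends to $G$ with the same quality, by $\x\mapsto c\,e(c^{-1}\x)$, where $c$ is a fixed representative of the coset $x_1H$.
\end{proof}

A non-amenable finitely generated linear group contains $\Z*\Z$ by \cite{tits}. Taking $k=1$ and $m=3$, we find that such a group has
$$3^{-n}\le\Delta_n(G)\le C\exp(-cn).$$
The finitely generated group $G=(\Z*\Z)\wr\Z$ contains $(\Z*\Z)^k$ for every $k$. Fix $n$, take $k=\lceil m^{n-1/2}\rceil$, and let $m\to\infty$. The two qualities in Example \ref{Ex:Trees} tend to $1$ and to $0$. So $\Delta_n(G)=1$ for every $n$, and the second alternative in Theorem \ref{Thm:Dichotomy} does occur.

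\subsection{Connected groups}

Lastly we show that the rate in Theorem \ref{Thm:Lie} cannot be improved, even for ordinary loss functions that do not involve the data.

\begin{example}\label{Ex:Lie}
Let $G$ be a connected non-amenable Lie group. There is $c>0$ such that $\Delta_n(G)\ge c/\sqrt n$ for all $n$. Such a gap occurs for a distribution with a continuous density and a continuous score of the form $W(a,\z)=W'(a)$.
\end{example}

\begin{proof}
{\bf Step 1:} a score that depends on the data. Consider the bounded functions $b$ on $G$ for which $g\mapsto b(\,\cdot\,g)$ is continuous in the uniform norm. They admit no right-invariant mean, and $G$ is generated by exponentials. So the Hahn--Banach theorem gives finitely many such functions $b_i$, and elements $Y_i$ of the Lie algebra, with
$$\sum_i\big(b_i(\theta\exp Y_i)-b_i(\theta)\big)\ge1\qquad\text{for all }\theta.$$

Let $\mu$ have density $f^2$, where $f\ge0$ is smooth with compact support $L$. Let $\psi$ be the density of $\mu^n$. By (\ref{Eqn:Hellinger}), $\TV((h\mu)^n,\mu^n)\le\sqrt n\,\|\lambda(h)f-f\|$. So there is an integer $k=O(\sqrt n)$ such that the elements $h_i=\exp(Y_i/k)$ satisfy
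$$\beta_i:=\int\min\big(\psi(\z),\psi(h_i^{-1}\z)\big)\,d\z\ge\tfrac12.$$
Put $\tilde b_i(\theta)=\frac1k\sum_{j=0}^{k-1}b_i(\theta h_i^j)$. Then $\sum_i(\tilde b_i(\theta h_i)-\tilde b_i(\theta))\ge1/k$ for all $\theta$. Let $m_h(\z)=\min(1,\psi(h^{-1}\z)/\psi(\z))$, taken to be $0$ where $\psi(\z)=0$, and define
$$\Psi(a,\z)=\sum_i\beta_i^{-1}\Big(\tilde b_i(a^{-1}h_i)\,m_{h_i}(\z)-\tilde b_i(a^{-1})\,m_{h_i^{-1}}(\z)\Big).$$
We have $|\Psi|\le B:=4\sum_i\|b_i\|_\infty$, so $W=\frac12+\Psi/(2B)$ is a score. Since $\E\,m_{h_i}=\E\,m_{h_i^{-1}}=\beta_i$, the constant estimator $1$ has quality at least $\frac12+\gamma$, where $\gamma=1/(2Bk)$. If $s$ is shift-invariant, the substitution $\z\mapsto h_i\z$ shows that the two terms in the $i$th summand of $\Psi(s(\z),\z)$ have the same expectation. Hence $Q(s)=\frac12$.

\smallskip
{\bf Step 2:} removing the dependence on the data. We will let the estimator report the data itself, and mark the distribution with a fine pattern that exposes false reports.

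Let $\e=\gamma/10$. Multiply $W$ by a continuous symmetric cutoff in $\z$, supported on a compact set $Z\subset\{\psi>0\}$ of tuples with distinct entries. We can do this so that the constant estimator still has quality at least $\frac12+\gamma-\e$. Now $W$ is symmetric in $\z$, and the functions $(g,\z)\mapsto W(ga,\z)$, for $a\in G$, are equicontinuous. Shift-invariant estimators have quality at most $\frac12$, which means that
\begin{equation}\label{Eqn:Half}
\int_{X_0}\sup_a\int_GW(ga,g\y)\,\psi(g\y)\,dg\,d\y\le\tfrac12.
\end{equation}

Let $\varphi$ be a heat kernel on $G$ at time $1$. It is real analytic and square integrable \cite{nelson}. Its right translates are linearly independent, because the heat semigroup is injective on $L^2(G)$ and is an approximate identity. As $G$ is not compact, no nontrivial linear combination of them is constant. Choose a continuous $\sigma:\R/\Z\to[0,1]$ with mean $\eta\in(0,\e)$ and with $(\int\sigma^2/\eta)^n\ge1-\e$. If $x_i^{(N)}\to x_i$ for $1\le i\le l$, and the $x_i$ are distinct, then as functions of $g$,
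\begin{equation}\label{Eqn:Weyl}
\prod_{i=1}^l\sigma\big(N\varphi(gx_i^{(N)})\big)\longrightarrow\eta^l\qquad\text{weak* in }L^\infty(G).
\end{equation}
To see this, approximate $\sigma$ uniformly by trigonometric polynomials. Each nontrivial limiting phase $\sum_ik_i\varphi(gx_i)$ is analytic and nonconstant, so its critical set is closed and null. Against a smooth test function with compact support off that set, the corresponding term tends to zero on integrating by parts. The same argument applies to $\sigma^2$.

Put $\sigma_N(\z)=\prod_i\sigma(N\varphi(z_i))$. Let $\mu'$ have density $f^2\sigma(N\varphi)/c_N$, where the normalizing constant $c_N$ tends to $\eta$. Then $(\mu')^n$ has density $\psi_N=\psi\sigma_N/c_N^n$. For $a\in G$ and $\x\in G^n$ set
$$w_{a,\x}(g)=W(ga,g\x)\,\sigma_N(g\x).$$
This family of functions is closed under right translation. For fixed $N$, the members with $x_1=1$ are equicontinuous and supported in $L$. Choose from them a finite $\e$-net $w_1,\ldots,w_J$ in the uniform norm. Choose $r_j\in G$ so far apart that no right translate of $L$ meets two of the sets $Lr_j$, and define
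$$W'(g)=\sum_jw_j(gr_j^{-1}).$$
Let $Q'$ denote quality for $\mu'$ and $W'$.

Given $\x$, let $j$ be the first index for which $w_j$ is within $\e$ of $w_{x_1^{-1},\,\y(\x)}$, and put $e(\x)=x_1r_j$. When $\x=\theta\z$, this estimator scores at least $W(\theta^{-1},\z)\sigma_N(\z)-\e$. The functions $W(\theta^{-1},\cdot)$ are equicontinuous, and $\sigma_N^2$ converges weak* to $(\int\sigma^2)^n$. Therefore
$$\liminf_{N\to\infty}Q'(e)\ge(1-\e)\big(\tfrac12+\gamma-\e\big)-\e\ge\tfrac12+\gamma-3\e.$$

Now let $s$ be shift-invariant. For each $\y\in X_0$, the function $g\mapsto W'(gs(\y))$ agrees on $L$ with some $w_{a,\x}$. So $Q'(s)\le\int_{X_0}I_N(\y)\,d\y$, where
$$I_N(\y)=\sup_{a,\x}\int_Gw_{a,\x}(g)\,\psi_N(g\y)\,dg.$$
Fix $\y$ with distinct entries, and take near-maximizers $(a_N,\x_N)$. We may assume $\x_N\in L^{-1}Z$, since otherwise the integral vanishes. Along a subsequence realizing $\limsup I_N(\y)$, we may also assume that $W(ga_N,\z)$ converges locally uniformly and that $\x_N$ converges to a tuple $\x$ with distinct entries.

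If some entry of $\x$ is not an entry of $\y$, bound $w_{a_N,\x_N}$ by the corresponding factor of $\sigma_N$. Then (\ref{Eqn:Weyl}) gives $\limsup I_N(\y)\le\eta\int\psi(g\y)\,dg$. Otherwise $\x$ is a permutation of $\y$. In that case we bound $\sigma_N(g\x_N)$ by $1$, and (\ref{Eqn:Weyl}) and the symmetry of $W$ give
$$\limsup I_N(\y)\le\sup_a\int W(ga,g\y)\,\psi(g\y)\,dg.$$
The $I_N$ are uniformly bounded for large $N$ and have a common compact support. By Fatou's lemma and (\ref{Eqn:Half}), $\limsup_N\sup_sQ'(s)\le\frac12+\e$. For large $N$ the gap therefore exceeds $\gamma/2$, which is at least a constant times $1/\sqrt n$.
\end{proof}

We remark that the score in Example \ref{Ex:Lie} is not the indicator of a ball. For the balls of a fixed Riemannian metric, Theorem \ref{Thm:Lie} bounds the gap by $C/\sqrt n$, but we have not determined its exact order.

\end{document}
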